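# A Sharp Memorization Threshold for Higher-Order Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can reproduce their training samples, and Higher-Order Langevin Dynamics (HOLD) has been observed to do so less often. Sterling, Bugallo and Tirer showed that the data variable of HOLD is a low-pass-filtered version of the score along the trajectory. Because the score depends on that same trajectory, their identity places no restriction on the generated samples. In this paper, we solve this closed-loop problem for nonlinear scores with a prescribed, time-dependent Lipschitz bound. Integrating the filter against the gain of a first-order sampler gives an explicit number $\kappa$. We show that the map from noise to samples has singular values between $1/\kappa$ and $\kappa$, and that both bounds are asymptotically exact. For every order $n\ge2$, and for both the ODE and the SDE sampler, we then prove a dichotomy. If $\kappa<\infty$, every generated distribution has a bounded density. If $\kappa=\infty$, every empirical distribution can be generated exactly. For a Lipschitz bound $K/t$, exact memorization is therefore possible if and only if $K\ge n-1$. Finally, we show that $1/\kappa$ is the sharp resolution of approximate copying by the ODE sampler when the energy of the state is controlled, and that this proviso is necessary.

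## 1 Introduction

Diffusion models [1, 2] turn Gaussian noise into data by integrating a differential equation driven by a learned score. They sometimes return copies of their training samples [3, 4]. This behavior, called memorization, raises privacy and copyright concerns.

For first-order models, memorization is tied to the singularity of the score at small noise. Baptista et al. [5] prove that the reverse ODE with the optimal empirical score memorizes. Wu et al. [6] show that this score is irregular and that large learning rates keep training away from it. Ye et al. [7] show that it is harder for a network to represent than the population score, and Bonnaire et al. [8] study how late in training memorization appears. For normalizing flows, Cornish et al. [9] and Verine et al. [10] show that a bi-Lipschitz bound on the generator limits the distributions it can produce.

A separate line of work changes the dynamics. Dockhorn et al. [11] add a velocity variable, HOLD [12] adds further auxiliary variables, and [13] derives critically damped parameters at every order. The work closest to ours is that of Sterling, Bugallo and Tirer [14], who find experimentally that memorization decreases with the order. Their main theorem writes the data variable as a convolution of the score with a low-pass kernel. They point out that the input of this convolution depends on its output, and that the remaining term depends on the unknown sample. We know of no later result that turns the filter into a bound on generated samples. Density estimates for noisy chains of this kind are known when the drift is uniformly Lipschitz [15], but they cover neither the ODE nor scores that become singular at time zero.

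In this paper, we determine what the filter guarantees once the feedback is taken into account. First, we replace the convolution identity by sharp two-sided bounds on the map from noise to samples, for all orders and all parameters. The main step is an inversion symmetry of the adjoint equation, which exchanges expansion and contraction. Then, we give a necessary and sufficient condition on the Lipschitz bound for collapse onto the training set to be possible. Finally, we bound the probability of approximate copies and evaluate the results for several standard growth rates of the score.

## 2 Background

### 2.1 Sampling with HOLD

The state of an order-$n$ model is $u=(x,v^{(1)},\dots,v^{(n-1)})\in\mathbb R^{nh}$, where $x\in\mathbb R^h$ is the data variable. Given arbitrary $\gamma_1,\dots,\gamma_{n-1},\xi>0$, let

$$
J=\sum_{i=1}^{n-1}\gamma_i(E_{i,i+1}-E_{i+1,i}),\qquad F=J-\xi E_{n,n},\qquad \bar\gamma=\prod_{i=1}^{n-1}\gamma_i .
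$$

Here $E_{i,j}=e_ie_j^\top$, and matrices act blockwise, so $e_j^\top u$ is the $j$th block of $u$. We rescale the state so that the stationary variance, written $L^{-1}$ in [14], equals one. The case $n=1$ is the Ornstein–Uhlenbeck model. All norms are Euclidean, $B(z,\rho)$ is a closed ball, and $|S|$ is the Lebesgue measure of a set $S$.

A sampler starts from a seed $u_T=z\sim\mathcal N(0,I)$ and integrates

$$
du_t=Fu_t\,dt-e_n\big(\chi\xi\,s_\theta(u_t,t)\,dt+\sigma\,d\bar w_t\big)
$$

from $t=T$ down to $t=0$. The process $\bar w$ is a reverse-time Brownian motion independent of $z$. The **ODE sampler** has $(\chi,\sigma)=(1,0)$, and the **SDE sampler** has $(\chi,\sigma)=(2,\sqrt{2\xi})$. The generated sample is $x_0=\lim_{t\downarrow0}x_t$, when the limit exists.

We combine the friction and the score into the *drift* $r(u,t)=\xi\,(e_n^\top u+\chi s_\theta(u,t))$. The score and the drift determine each other, and

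$$
du_t=Ju_t\,dt-e_n\big(r(u_t,t)\,dt+\sigma\,d\bar w_t\big). \tag{1}
$$

### 2.2 The low-pass identity and Lipschitz scores

Define

$$
k_t=\bar\gamma\,\frac{t^{n-1}}{(n-1)!}.
$$

Theorem 1 of [14] states that the critically damped ODE satisfies $x_t=h^{(n)}_t*s_\theta(u_t,t)+x_t^{\rm natural}$. The last term is determined by $u_0$, and the kernel is $h_t^{(n)}=-\xi k_te^{-t\sqrt{2n-3}}$. (We have restored the factor $1/(n-1)!$, which comes from the residue at a pole of order $n$.)

This identity holds for every score, including the empirical score, for which exact time reversal returns training samples at every order. A guarantee against memorization must therefore constrain the score. We do so through its Lipschitz constant.

A *profile* is a continuous, non-increasing function $\Lambda:(0,T]\to(0,\infty)$. It may be unbounded near zero. A Borel drift is *admissible* for $\Lambda$ if

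$$
|r(u,t)-r(u',t)|\le\Lambda_t|u-u'|\quad\text{for all }u,u',t,\qquad \sup_t\frac{|r(0,t)|}{\Lambda_t}<\infty .
$$

Equation (1) then has a unique solution on $(0,T]$.

## 3 Theoretical Analysis

Our results are governed by the following quantities:

$$
A(s,t)=\exp\int_s^t\Lambda_\tau\,d\tau,\qquad I_t=\int_0^tk_s\Lambda_sA(s,t)\,ds,\qquad \kappa=1+I_T . \tag{2}
$$

For $n=1$, $\kappa$ is the usual Grönwall factor $A(0,T)$. For $n\ge2$, each increment of that factor is weighted by the filter envelope $k_s$. This weight vanishes to order $n-1$ at $s=0$, where the score may be steepest.

### 3.1 The filter bounds the distortion of the sampler

We first rewrite the identity of [14] in the direction of generation, for general parameters and both samplers.

**Lemma 1.** *Let $g_t=e_1^\top e^{-Jt}e_n$. Then $|g_t|\le\min(1,k_t)$, and $g_t/k_t\to(-1)^{n-1}$ as $t\downarrow0$. For an admissible drift,*

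$$
x_t=x_t^{\rm free}+\int_t^Tg_{s-t}\,r(u_s,s)\,ds, \tag{3}
$$

*where $x^{\rm free}$ is the data variable for $r=0$ with the same seed and noise. On any trajectory with $\int_0^Tk_s|r(u_s,s)|\,ds<\infty$, the sample $x_0$ exists and (3) holds at $t=0$. If $\kappa<\infty$, every trajectory has this property.*

The proof is in Appendix A.1. When $\kappa<\infty$, write $\Phi(z)=x_0$ for the map from seeds to samples. For the SDE sampler, $\Phi$ is defined with the noise path held fixed.

**Theorem 1.** *Let $n\ge1$ and $\kappa<\infty$.*

*(a) For either sampler, every admissible drift, every seed $z$ and every $\rho>0$,*

$$
B\big(\Phi(z),\rho/\kappa\big)\subset\Phi\big(B(z,\rho)\big)\subset B\big(\Phi(z),\kappa\rho\big).
$$

*In particular, all $h$ singular values of $D\Phi$ lie in $[1/\kappa,\kappa]$ wherever $D\Phi$ exists.*

*(b) There is $c=c(J,T)>0$ with the following property. For every such profile, there are $\mu\ge c\kappa$ and two admissible linear drifts for which all singular values of $D\Phi$ equal $\mu$ and $1/\mu$, respectively. Moreover, any $c<1$ works once $\Lambda_T$ exceeds a threshold depending only on $c,J,T$.*

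The proof is in Appendix A.2. The first inclusion is the one that matters for memorization: a ball of seeds of radius $\rho$ cannot be sent into a ball of radius less than $\rho/\kappa$ around a training sample. For a large constant profile,

$$
\kappa\sim\bar\gamma\,\Lambda^{1-n}e^{\Lambda T}.
$$

Each additional order thus weakens the strongest possible contraction by one power of $\Lambda$.

### 3.2 The model order sets the threshold for collapse

Proposition 2 of [14] addresses collapse for $n=2,3$ through a Mahalanobis distance between a training point and a forward marginal. The next theorem concerns the generated distribution itself.

**Theorem 2.** *Consider either sampler.*

*(a) If $\kappa<\infty$, then for every admissible drift, $x_0$ has a bounded density. For every $\beta>0$, this density is at most $(C\kappa^{2+\beta})^h$, where $C=C(J,T,\beta)$.*

*(b) If $\kappa=\infty$ and $n\ge2$, then every probability measure $\nu$ on $\mathbb R^h$ with finite second moment is exactly the law of $x_0$ for some admissible drift. If $\kappa=\infty$ and $n=1$, this holds for every point mass.*

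The proof is in Appendix A.3. In case (a), every Lebesgue-null set, and hence every training set, has probability zero. In case (b), we may take $\nu$ to be the empirical distribution when $n\ge2$. Gains that diverge at a terminal time are familiar from prescribed-time control [16]. Theorem 2 identifies the exact divergence needed to prescribe the law of $x_0$.

The condition becomes especially simple for scores normalized by the noise variance of the first-order model.

**Corollary 1.** *Let $n\ge2$ and $\ell>0$. Consider the Borel scores for which $(1-e^{-2\xi t})s_\theta(\cdot,t)$ is $\ell$-Lipschitz and is bounded at the origin, uniformly in $t$. Set $\ell_n=2(n-1)$ for the ODE sampler and $\ell_n=n-1$ for the SDE sampler.*

*If $\ell<\ell_n$, every such score generates a bounded density. If $\ell\ge\ell_n$, every empirical distribution is generated exactly by one such score.*

The proof is in Appendix A.4. The threshold does not depend on $\gamma_i$, $\xi$, $T$ or $h$, so it compares different orders without any choice of normalization. The first-order score of a single training point has $\ell=1$ and collapses onto that point. With the same budget, collapse is impossible for the ODE at every order $n\ge2$, and for the SDE at every order $n\ge3$.

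### 3.3 The same constant limits approximate copies

Suppose that $\kappa<\infty$. The function $I_t$ is then continuous and increasing, with $I_{0+}=0$. Define

$$
t_*=\max\{t\le T:I_t\le1/2\},\qquad \Delta=\frac{|u_{t_*}|^2-|z|^2}{2h}. \tag{4}
$$

After the sampler passes $t_*$, the filter leaves the score too little influence to concentrate the data variable much further. The variable $\Delta$ is the energy gained up to that time, per data coordinate. It can be measured on each run.

**Theorem 3.** *Let $\kappa<\infty$.*

*(a) For either sampler, every admissible drift, every training set $x^{(1)},\dots,x^{(N)}$, and all $m\in\mathbb R$ and $\varepsilon>0$,*

$$
\mathbb P\Big(\min_i|x_0-x^{(i)}|\le\varepsilon\sqrt h,\ \ \Delta\le m\Big)\le N\,(7e^m\kappa\varepsilon)^h .
$$

*(b) There is $C=C(J,T)$ such that, for every $y\in\mathbb R^h$, some admissible affine drift makes the ODE sampler satisfy*

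$$
\mathbb P\big(|x_0-y|\le C\sqrt h/\kappa,\ \ \Delta\le C\big)\ge3/4 .
$$

The proof is in Appendix A.5. With bounded energy gain, the best copying resolution of the ODE is therefore of order $1/\kappa$, uniformly in the profile and the dimension. Without that condition, Theorem 2(a) gives only $\kappa^{-2-\beta}$. The difference is real.

**Proposition 1.** *Let $n\ge2$ and $\beta>0$. For every sufficiently large constant profile, some admissible drift makes the ODE sampler generate a density with essential supremum at least $\kappa^{(2-\beta)h}$.*

The proof is in Appendix A.6. The drift cuts the Gaussian into thin slices and sends them to very different values of the auxiliary variables. Thus the exponent $2$ in Theorem 2(a) is optimal, and the condition on $\Delta$ in Theorem 3(a) cannot be dropped.

## 4 Examples

The table evaluates (2) for four profiles, with $J$ and $T$ fixed.

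| Profile $\Lambda_t$ | $\kappa$ for $n=1$ | $\kappa$ for $n\ge2$ |
|---|---|---|
| $K$, as $K\to\infty$ | $e^{KT}$ | $\sim\bar\gamma K^{1-n}e^{KT}$ |
| $K/\sqrt t$, as $K\to\infty$ | $e^{2K\sqrt T}$ | $\sim\bar\gamma\frac{(2n-2)!}{(n-1)!}(2K)^{2-2n}e^{2K\sqrt T}$ |
| $K/t$ | $\infty$ | $1+\frac{Kk_T}{n-1-K}$ if $K<n-1$, and $\infty$ otherwise |
| $K/(t+\delta)$ with $K>n-1$, as $\delta\to0$ | $\asymp\delta^{-K}$ | $\asymp\delta^{\,n-1-K}$ |

The first two rows reduce to Gamma integrals under the substitutions $y=Kt$ and $y=2K\sqrt t$. The last two follow from $A(t,T)=((T+\delta)/(t+\delta))^K$, with $\delta=0$ in the third row.

The second row has the growth of a Lipschitz noise predictor divided by the first-order noise level. The third has the growth of a Lipschitz denoiser divided by the noise variance. The fourth caps that singularity at time scale $\delta$, and each additional order then removes one power of $1/\delta$.

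## 5 Conclusion

The low-pass filter of HOLD acts on the whole sampler through the single number $\kappa$. This number gives the extreme distortions of the map from seeds to samples, decides whether exact memorization is possible, and sets the resolution of approximate copies at bounded energy.

Our results have limitations. They concern continuous-time samplers and global Lipschitz bounds. We do not claim that training finds the extremal drifts, and in Theorem 2(b) the auxiliary variables need not converge. The collapse threshold is exact for both samplers, but we prove sharpness of the probability bounds only for the ODE. Those bounds address near-exact copies, a finer scale than the gap-ratio test of [14], and we report no experiments. Finally, Proposition 1 shows that a higher order can hurt if the auxiliary variables grow without control.

## Appendix A: Technical Proofs

Throughout, $\varsigma=(-1)^{n-1}$ and $r_t=r(u_t,t)$. When $n\ge2$, we write $\gamma=\gamma_{n-1}$. Since $J$ is skew-symmetric, $e^{Jt}$ is orthogonal. Grönwall's inequality then shows that two solutions with the same noise satisfy

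$$
A(s,t)^{-1}|u_t-\tilde u_t|\le|u_s-\tilde u_s|\le A(s,t)|u_t-\tilde u_t|,\qquad 0<s\le t. \tag{5}
$$

### A.1 Proof of Lemma 1

We use the cofactor computation of [14], with $J$ in place of $F$. The Laplace transform of $g$ is

$$
e_1^\top(sI+J)^{-1}e_n=\frac{\varsigma\bar\gamma}{\det(sI+J)}.
$$

The roots of the denominator are purely imaginary. Hence $g$ is $\varsigma\bar\gamma$ times a convolution of $n$ exponentials of modulus one. Comparing with the convolution of $n$ constant functions gives $|g_t|\le k_t$ and $g_t/k_t\to\varsigma$. Orthogonality gives $|g_t|\le1$.

For $\hat u_t=e^{-Jt}u_t$ and $t\le a$, equation (1) becomes

$$
\hat u_t=\hat u_a+\int_t^ae^{-Js}e_n\,(r_s\,ds+\sigma\,d\bar w_s). \tag{6}
$$

This proves (3). Since $|g_{s-t}|\le k_s$ and $x^{\rm free}$ is continuous on $[0,T]$, dominated convergence gives the statement about $t=0$.

For the ODE, choose $C_0$ with $|r(0,t)|\le C_0\Lambda_t$. Grönwall's inequality gives $C_0+|u_t|\le(C_0+|z|)A(t,T)$, so

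$$
|r_t|\le(C_0+|z|)\Lambda_tA(t,T). \tag{7}
$$

Therefore $\int_0^Tk_t|r_t|\,dt\le(C_0+|z|)I_T$.

For the SDE, let $\zeta$ solve (1) with $r=0$ and $z=0$. Its paths are continuous on $[0,T]$. For each path, $u-\zeta$ solves the ODE with drift $r(\cdot+\zeta_t,t)$, which is admissible for the same profile. This reduces the SDE to the ODE. ∎

### A.2 Proof of Theorem 1

By the last reduction, it suffices to consider the ODE.

**Part (a), smooth drifts.** Suppose that $r$ is smooth in $u$ and vanishes for $t$ near zero. Along a trajectory, put $D_t=D_ur(u_t,t)$, so that $\|D_t\|\le\Lambda_t$. For a unit vector $a\in\mathbb R^h$, we have $D\Phi(z)^\top a=p_T$, where $p$ solves the adjoint equation

$$
\dot p=Jp+D_t^\top e_n^\top p,\qquad p_0=e_1a. \tag{8}
$$

In particular, $p$ never vanishes, and

$$
|\dot p-Jp|\le\Lambda_t|e_n^\top p|. \tag{9}
$$

Consider any absolutely continuous path that starts at $e_1a$, satisfies (9), and equals $e^{Jt}e_1a$ near zero. Put $d_t=p_t-e^{Jt}e_1a$. Since $e_n^\top e^{Jt}e_1=g_t$, we have $\frac{d}{dt}|d_t|\le\Lambda_t(k_t+|d_t|)$ almost everywhere. Thus $|d_t|\le I_t$, and

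$$
1-I_t\le|p_t|\le1+I_t. \tag{10}
$$

Now set $q=p/|p|^2$, and let $R_p=I-2pp^\top/|p|^2$ be the reflection along $p$. Using $\langle p,Jp\rangle=0$, we obtain

$$
\dot q-Jq=\frac{R_p(\dot p-Jp)}{|p|^2}. \tag{11}
$$

Hence $q$ also satisfies (9), and it agrees with $p$ near zero. (This is the classical computation showing that inversion is an isometry of the hyperbolic half-space.) Applying (10) to both paths gives

$$
1/\kappa\le|D\Phi(z)^\top a|\le\kappa .
$$

The upper bound gives the second inclusion. By the lower bound, the right pseudoinverse $D\Phi^+$ is continuous and has norm at most $\kappa$. For a unit vector $a$, Peano's theorem provides a global solution of $\dot z_s=D\Phi(z_s)^+a$ with $z_0=z$. It satisfies $\Phi(z_s)=\Phi(z)+sa$ and $|z_s-z|\le\kappa s$. This gives the first inclusion.

**Part (a), general drifts.** Let $r^\delta$ be zero for $t<\delta$. For $t\ge\delta$, let it be the convolution of $r(\cdot,t)$ with a smooth probability density supported in $B(0,\delta)$. This drift is admissible, and $|r^\delta-r|\le\delta\Lambda_t$ for $t\ge\delta$. For those times, Grönwall's inequality gives $\delta+|u_t^\delta-u_t|\le\delta A(t,T)$. By (3),

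$$
|\Phi^\delta(z)-\Phi(z)|\le\delta I_T+\int_0^\delta k_t|r_t|\,dt .
$$

By (7), the right side tends to zero locally uniformly in $z$. Both inclusions pass to the limit, the first by compactness of $B(z,\rho)$. Letting $\rho\to0$ gives the statement about singular values.

**Part (b), construction.** We take $h=1$ and apply the resulting drifts to each data coordinate separately. For small $\delta>0$, let $\lambda_t=\Lambda_t\mathbf 1_{t\ge\delta}$, and let $q$ solve

$$
\dot q=(J+\lambda_tE_{n,n})q,\qquad q_0=e_1.
$$

Define the admissible drifts

$$
r^+(u,t)=\lambda_tu_n,\qquad r^-(u,t)=\lambda_t\langle R_{q_t}e_n,u\rangle .
$$

By (8) and (11), their adjoint paths are $q$ and $q/|q|^2$. It remains to bound $\mu=|q_T|$ from below. Note that $|q_t|$ is non-decreasing, so $\mu\ge1$. For $n=1$, $\mu=A(\delta,T)\to\kappa$ as $\delta\to0$. Assume from now on that $n\ge2$.

**Part (b), growth estimate.** Fix $\varepsilon\in(0,1/2]$. By Lemma 1, there is $0<t_0\le\min(T,\pi/(4\gamma))$, independent of the profile, with $\varsigma g\ge(1-\varepsilon)k$ on $[0,t_0]$. Put

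$$
\tau=\max\big(\{t_0\}\cup\{t\le T:\Lambda_t\ge2\gamma\}\big),\qquad \eta=\min(1,2\gamma/\Lambda_\tau).
$$

For $0<s\le\tau$, let $y=(y',y_n)$ solve $\dot y=(J+\Lambda_tE_{n,n})y$ with $y(s)=e_n$. While $y_n>0$, the ratio $\vartheta=|y'|/y_n$ satisfies

$$
\dot y_n\ge(\Lambda_t-\gamma\vartheta)y_n,\qquad \dot\vartheta\le\gamma(1+\vartheta^2)-\Lambda_t\vartheta .
$$

If $\Lambda_\tau\ge2\gamma$, the constant $\eta$ is a supersolution of the second inequality on $[s,\tau]$. Otherwise $\tau=t_0$, and $\vartheta\le\tan(\gamma t_0)\le1=\eta$. In both cases, $\vartheta\le\eta$ and $y_n$ stays positive up to $\tau$. Thus $\psi(s)=y_n(\tau)$ satisfies

$$
e^{-\gamma\eta T}A(s,\tau)\le\psi(s)\le A(s,\tau).
$$

Duhamel's formula, applied to $q_t-e^{Jt}e_1$, gives

$$
e_n^\top q_\tau=g_\tau+\int_\delta^\tau\psi(s)\Lambda_sg_s\,ds .
$$

Since $|g|\le1$, the term $g_\tau$ and the integral over $[t_0,\tau]$ together have absolute value at most $A(t_0,\tau)$. Consequently,

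$$
\liminf_{\delta\to0}\mu\ge A(t_0,\tau)\big[(1-\varepsilon)e^{-\gamma\eta T}I_{t_0}-1\big]. \tag{12}
$$

The definitions also give

$$
\kappa\le A(t_0,T)(I_{t_0}+k_T+1),\qquad A(\tau,T)\le e^{2\gamma T},\qquad I_{t_0}\ge\Lambda_{t_0}\int_0^{t_0}k_s\,ds. \tag{13}
$$

Take $\varepsilon=1/2$. If $I_{t_0}\ge4e^{\gamma T}$, then (12) and (13) yield

$$
\liminf_{\delta\to0}\frac\mu\kappa\ge\frac{e^{-3\gamma T}}{4(2+k_T)}.
$$

Otherwise, (13) bounds $\Lambda_{t_0}$, and hence $\kappa$, in terms of $J$ and $T$. Then $\mu\ge1$ suffices. In either case, $\mu\ge c(J,T)\kappa$ for all sufficiently small $\delta$.

Finally, fix any $\varepsilon$ and let $\Lambda_T\to\infty$. Then $\tau=T$ eventually, $\eta\to0$ and $I_{t_0}\to\infty$, uniformly over profiles. The lower bound on $\mu/\kappa$ given by (12) and (13) tends to $1-\varepsilon$. This proves the last assertion. ∎

### A.3 Proof of Theorem 2

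**Part (a), change of variables.** Fix the noise path. Let $t_*$ be as in (4), and put $A_*=A(t_*,T)$. If $t_*<T$, then $I_T\ge A_*I_{t_*}=A_*/2$. Hence $A_*\le2\kappa$ in all cases.

Write $\hat u_{t_*}=(Z,W)\in\mathbb R^h\times\mathbb R^{(n-1)h}$. By (5), the map $z\mapsto(Z,W)$ is a bi-Lipschitz bijection. The divergence of $Ju-e_nr$ involves only the derivative of $r$ in the last block, so its absolute value is at most $h\Lambda_t$. By Liouville's formula, which extends to Lipschitz fields by mollification, the inverse map $z(Z,W)$ has Jacobian determinant at most $A_*^h$ in absolute value.

By (6), $x_0$ equals $Z+\int_0^{t_*}g_tr_t\,dt$ plus a term that depends only on the noise. By (5), the integral is Lipschitz in $(Z,W)$ with constant $I_{t_*}\le1/2$. For fixed $W$, the map $Z\mapsto x_0$ therefore has a $2$-Lipschitz inverse. Integrating first in $Z$, we obtain, for every Borel set $S\subset\mathbb R^h$ and closed set $G$ of seeds,

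$$
\mathbb P(x_0\in S,\ z\in G)\le\frac{(4\kappa)^h|S|}{(2\pi)^{nh/2}}\int\sup_{Z:\,z(Z,W)\in G}e^{-|z(Z,W)|^2/2}\,dW. \tag{14}
$$

An empty supremum is zero. For $n=1$ there is no $W$, and (14) already proves (a).

**Part (a), covering.** Let $n\ge2$ and $Q=9^{n/\beta}$. Split $[t_*,T]$ greedily into intervals $[s,t]$ with $A(s,t)\le Q$ and $t-s\le1/(\gamma Q)$. Every interval but the last attains one of these two bounds. There are thus at most $\log_QA_*+\gamma QT+1$ intervals.

On one interval, take two solutions that start within distance $\rho$. They stay within $Q\rho$ by (5). The distance between their first $n-1$ blocks changes at rate at most $\gamma Q\rho$, so it stays at most $2\rho$. The image of a ball of radius $\rho$ therefore lies in the product of a ball of radius $2\rho$ in $\mathbb R^{(n-1)h}$ and a ball of radius $Q\rho$ in $\mathbb R^h$.

By the standard volume argument, a ball of radius $R$ in $\mathbb R^d$ can be covered by $(1+4R/\rho)^d$ balls of radius $\rho/2$. The product is thus covered by at most $(9^nQ)^h=Q^{(1+\beta)h}$ balls of radius $\rho$. Iterating over the intervals, the image of $B(0,\rho)$ under $z\mapsto(Z,W)$ is covered by at most

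$$
N_*=(C_1A_*^{1+\beta})^h,\qquad C_1=C_1(J,T,\beta),
$$

balls of radius $\rho$. Hence, for every $\rho$,

$$
\big|\{W:\inf_Z|z(Z,W)|<\rho\}\big|\le N_*\,\big|\{W:|W|<\rho\}\big| .
$$

Integrating against $\rho e^{-\rho^2/2}d\rho$ bounds the integral in (14), for $G=\mathbb R^{nh}$, by $N_*(2\pi)^{(n-1)h/2}$. This gives $\mathbb P(x_0\in S)\le(C\kappa^{2+\beta})^h|S|$. Averaging over the noise proves (a).

**Part (b), $n=1$.** Here $\int_0^T\Lambda_t\,dt=\infty$. Take $r=-\Lambda_t(x-y)$, and let $\zeta$ be as in A.1. The function $d_t=x_t-y-(\zeta_t-\zeta_0)$ satisfies $\dot d_t=\Lambda_t(d_t+\zeta_t-\zeta_0)$. Thus, for $t\le a$,

$$
|d_t|\le\frac{|d_a|}{A(t,a)}+\sup_{s\le a}|\zeta_s-\zeta_0|.
$$

Letting $t\to0$ and then $a\to0$ gives $x_0=y$.

**Part (b), $n\ge2$: preliminaries.** Put $Z_t=e_1^\top\hat u_t$ and $V_t=e_n^\top\hat u_t$. Both are $1$-Lipschitz linear functions of $u_t$. The variable $Z_t$ is the predicted output, known in guidance theory as the zero-effort miss. In (6), the input enters $Z$ with coefficient $g_t$, and it enters $V$ with coefficient

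$$
\omega_t=e_n^\top e^{-Jt}e_n=1-O(t^2).
$$

We work at times small enough that $1/2\le\omega_t\le1$ and $k_t/2\le\varsigma g_t\le k_t$. Set $\tilde A(s,t)=\exp\int_s^t\omega_\tau\Lambda_\tau\,d\tau$. We claim that, for every small $b>0$,

$$
\int_0^b\omega_t\Lambda_t\,dt=\infty,\qquad\int_0^b|g_t|\Lambda_t\tilde A(t,b)\,dt=\infty. \tag{15}
$$

The first holds because an integrable profile has $\kappa<\infty$. If $t^2\Lambda_t$ is bounded, then $\tilde A/A$ is bounded below, and the second follows from $\kappa=\infty$. Otherwise, there are $t_j\to0$ with $\Lambda_{t_j}\ge t_j^{-2}$. Since $\Lambda$ is non-increasing, the second integral restricted to $[t_j/2,t_j]$ is at least

$$
\tfrac12k_{t_j/2}\big(e^{1/(4t_j)}-1\big),
$$

which tends to infinity.

**Part (b), one stage.** Suppose that the drift has been defined on $[a,T]$, with $a>0$. Let $Y$ be the sample obtained by setting the drift to zero on $(0,a)$. It has a finite second moment. It also has a density, because the corresponding map $z\mapsto u_0$ is bi-Lipschitz for each noise path.

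Let $\phi:\mathbb R^h\to\mathbb R^h$ be bounded and Lipschitz, and let $M\ge1$ bound both $\sup|\phi|$ and its Lipschitz constant. Choose a small $b_1<\min(a/2,1)$ and set $r=0$ on $[b_1,a)$. Continue as follows. The times $b_1>b_2>b_3>b_4>0$ exist by (15).

| Interval | Drift | Condition defining the left endpoint |
|---|---|---|
| $[b_2,b_1)$ | $-\Lambda_tV$ | $\tilde A(b_2,b_1)=1/b_1$ |
| $[b_3,b_2)$ | $\varsigma\Lambda_t\phi(Z)/M$ | $\int_{b_3}^{b_2}\omega_t\Lambda_t\,dt=M$ |
| $[b_4,b_3)$ | $\Lambda_tV$ | $\int_{b_4}^{b_3}\varsigma g_t\Lambda_t\tilde A(t,b_3)\,dt=1$ |

Each of these drifts is $\Lambda_t$-Lipschitz and has $|r(0,t)|\le\Lambda_t$.

Below, $O(1)$ and $o(1)$ refer to $L^2$ norms as $b_1\to0$, uniformly in $t$. The stochastic integrals over subintervals of $(0,b_1)$ that occur have deterministic integrands bounded by one, so they are $o(1)$.

On the first interval, solving the linear equation gives $V_t=V_{b_1}/\tilde A(t,b_1)+o(1)$, where $V_{b_1}=O(1)$. Thus $V_t=O(1)$ and $V_{b_2}=o(1)$. Moreover,

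$$
\int_{b_3}^{b_1}k_t\Lambda_t\,dt\le2k_{b_1}\big(\log(1/b_1)+M\big)\to0,
$$

because $n\ge2$. It follows that $\int_{b_3}^{b_1}k_t|r_t|\,dt=o(1)$, and hence $Z_t=Y+o(1)$ on $[b_3,b_1]$.

The second interval therefore ends with $V_{b_3}=\varsigma\phi(Y)+o(1)$. On the third interval, solving the linear equation gives

$$
V_t/\tilde A(t,b_3)=\varsigma\phi(Y)+o(1).
$$

Let $Y'=Y+\int_{b_4}^ag_tr_t\,dt$ be the sample obtained by switching the drift off below $b_4$. By the choice of $b_4$ and Minkowski's inequality,

$$
\|Y'-Y-\phi(Y)\|_2=o(1),\qquad\Big\|\int_{b_4}^ak_t|r_t|\,dt\Big\|_2\le2\|\phi(Y)\|_2+o(1). \tag{16}
$$

**Part (b), iteration.** We use Brenier's theorem [17] in the following form. If $Y$ has a density, and $Y$ and $\nu$ have finite second moments, then there is a Borel map $\mathcal T$ with $\mathcal T(Y)\sim\nu$ and $\|\mathcal T(Y)-Y\|_2=\mathcal W_2(Y,\nu)$. Here $\mathcal W_2$ is the Wasserstein distance between the laws.

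Start with $Y_0=x_0^{\rm free}$. Given $Y_j$ and its map $\mathcal T_j$, use the density of bounded Lipschitz functions in $L^2$ to choose $\phi_j$ with

$$
\|Y_j+\phi_j(Y_j)-\mathcal T_j(Y_j)\|_2\le2^{-j}.
$$

Run one stage with both errors in (16) at most $2^{-j}$, and call the result $Y_{j+1}$. Then

$$
\mathcal W_2(Y_{j+1},\nu)\le2^{1-j},\qquad\|\phi_j(Y_j)\|_2\le\mathcal W_2(Y_j,\nu)+2^{-j}.
$$

Each stage at least halves the remaining time, so the stages define an admissible drift on $(0,T]$. Summing the second bound in (16) shows that $\int_0^Tk_t|r_t|\,dt<\infty$ almost surely. By Lemma 1, $x_0$ exists and equals $\lim_jY_j$ almost surely. Its law is $\nu$. ∎

### A.4 Proof of Corollary 1

Put

$$
\Lambda_t^\pm=\xi\Big(\frac{\chi\ell}{1-e^{-2\xi t}}\pm1\Big)=\frac{\chi\ell}{2t}+O(1).
$$

Every score in the stated class has a drift admissible for $\Lambda^+$. If $\chi\ell\ge2$, then $\Lambda^-$ is also a profile, and every drift admissible for it comes from a score in the class.

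For either profile, the integrand defining $I_T$ is comparable to $t^{\,n-2-\chi\ell/2}$ near zero. Thus $\kappa<\infty$ exactly when $\chi\ell<2(n-1)$. Apply Theorem 2(a) to $\Lambda^+$ in that case, and Theorem 2(b) to $\Lambda^-$ otherwise. ∎

### A.5 Proof of Theorem 3

**Part (a).** Fix the noise and apply (14) with $G=\{z:\Delta\le m\}$. On this set, $|z|^2\ge|u_{t_*}|^2-2mh\ge|W|^2-2mh$. After averaging over the noise,

$$
\mathbb P(x_0\in S,\ \Delta\le m)\le(2\pi)^{-h/2}(4e^m\kappa)^h|S| .
$$

A ball of radius $\varepsilon\sqrt h$ in $\mathbb R^h$ has volume at most $(2\pi e\varepsilon^2)^{h/2}$. Take $S$ to be the union of the $N$ balls around the training samples, and use $4\sqrt e<7$.

**Part (b).** Take the drift $r^-$ from A.2. Choose $\delta<t_*$ small enough that $\mu\ge c\kappa$ and $\int_0^\delta g_t\,dt\ne0$. In each data coordinate, $u_{t_*}=Uz$ for an $n\times n$ matrix $U$.

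For a unit vector $b$, the eigenvalues of the symmetric part of $e_nb^\top$ lie in $[(b_n-1)/2,(b_n+1)/2]$, an interval of length one. The logarithmic growth rates of any two nonzero solutions therefore differ by at most $\Lambda_t$. This gives $\|U\|\,\|U^{-1}\|\le A_*$.

The adjoint path satisfies $p_T=U^\top p_{t_*}$ and $|p_T|=1/\mu$. By (10), $|p_{t_*}|\ge1/2$. Hence $\|U^{-1}\|\ge\mu/2$, and

$$
\|U\|\le2A_*/\mu\le4/c .
$$

On $(0,\delta)$, replace the zero drift by the constant vector $y/\int_0^\delta g_t\,dt$. The drift remains admissible, $u_{t_*}$ is unchanged, and $|x_0-y|\le|z|/(c\kappa)$. By Markov's inequality, $|z|^2\le4nh$ with probability at least $3/4$. On that event,

$$
|x_0-y|\le\frac{2\sqrt{nh}}{c\kappa},\qquad\Delta\le\frac{32n}{c^2}.
$$

This proves (b). ∎

### A.6 Proof of Proposition 1

The construction resembles a baker's map. Compressing cells and steering them separately is also a standard device in the control of neural ODEs, as in [18].

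It suffices to treat $h=1$. Applying the drift coordinatewise preserves its Lipschitz constant and makes the output coordinates independent. Fix small $\theta,b>0$. Constants below may depend on $\theta,b,J,T$, but not on $\Lambda$.

**Step 1: the drift on $(0,b)$.** Choose a smooth path $p$ with $p_t=e^{Jt}e_1$ for $t\le b/2$, with $p_b=\varsigma e_n$, and with $\varsigma e_n^\top p_t>0$ on $[b/2,b]$. Lemma 1 allows this for small $b$. Set $f_t=(\dot p_t-Jp_t)/(e_n^\top p_t)$ on $[b/2,b]$, and $f_t=0$ for $t<b/2$.

By (8), every solution $y_t$ under the linear drift $\langle f_t,u\rangle$ satisfies

$$
e_1^\top y_0=\varsigma e_n^\top y_b. \tag{17}
$$

Let $R$ bound $|y_t|$ on $[0,b]$ for all such solutions with $|y_b|\le2$.

Next, given a vector $a$, let $a_t$ be the solution with $a_b=a$ under the state-independent drift

$$
\alpha_t=-\frac{e_1^\top e^{-Jb}a}{\int_0^{b/2}g_s\,ds}\,\mathbf 1_{t<b/2}.
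$$

By (6), $e_1^\top a_0=0$. For $a=e_n$, this solution never vanishes. Indeed, its norm is one on $[b/2,b]$. If $a_t=0$ for some $t<b/2$, the first and last coordinates of (6) would give

$$
\frac{g_b}{\omega_b}=\frac{\int_t^{b/2}g_s\,ds}{\int_t^{b/2}\omega_s\,ds}.
$$

This is impossible for small $b$, since $|g_s|/\omega_s\sim k_s$ and $k_{b/2}\le k_b/2$. By continuity, there is $c_0>0$ such that $|a_t|\ge c_0$ and $|\alpha_t|\le1/c_0$ on $[0,b]$, for all $a$ near $e_n$.

Put $P=4R/c_0$. For such an $a$, define

$$
r(jPa_t+y,t)=jP\alpha_t+\langle f_t,y\rangle,\qquad j\in\mathbb Z,\ |y|\le R .
$$

The balls with indices $j\ne j'$ are at distance at least $|j-j'|Pc_0/2$. Thus $r(\cdot,t)$ has a Lipschitz constant $C_2$ on their union, uniformly in $a$ and $t$. Extend it to $\mathbb R^n$ by McShane's formula $\inf_v\{r(v,t)+C_2|u-v|\}$, with $v$ ranging over that union. The extension is admissible when $\Lambda\ge C_2$. The paths $jPa_t+y_t$ with $|y_b|\le2$ are solutions for it, so (17) gives

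$$
u_b=jPa+y,\quad|y|\le2\qquad\Longrightarrow\qquad|x_0|=|y_n|. \tag{18}
$$

**Step 2: the drift on $[b,T]$.** Put $\lambda=(1-\theta)\Lambda$, $H_t=e^{\lambda(T-t)}$ and $\eta=P/H_b$. Define

$$
\varphi\big(j\eta H_t+d/H_t,\ t\big)=\lambda\big(j\eta H_t-d/H_t\big),\qquad j\in\mathbb Z,\ |d|\le\theta\eta/8,
$$

and interpolate linearly between these intervals. The slope is $-\lambda$ on the intervals. In the gaps it is positive and at most

$$
\lambda\,\frac{1+\theta/4}{1-\theta/4}\le(1-\theta/2)\Lambda .
$$

Hence $r(u,t)=-\gamma u_{n-1}+\varphi(u_n,t)$ is admissible for large $\Lambda$. With this drift, $\dot u_n=-\varphi(u_n,t)$.

Call a seed $z=(z',z_n)$ *good* if $|z'|\le1$ and $z_n=j\eta+d$ for some $j\in\mathbb Z$ and $|d|\le\theta\eta/8$. As $\Lambda\to\infty$, we have $\eta\to0$, and the probability of a good seed tends to $\frac\theta4\mathbb P(|z'|\le1)>0$.

For a good seed, $u_n(t)=j\eta H_t+d/H_t$. Integrating the linear equations for the first $n-1$ coordinates gives $u_b=jPa+y$. Here $a=(a',1)$ does not depend on the seed, and

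$$
|a'|\le\gamma/\lambda,\qquad|y'|\le1+\gamma\eta/\lambda,\qquad|y_n|\le P/H_b^2 .
$$

For large $\Lambda$, the vector $a$ is near $e_n$ and $|y|\le2$. Use Step 1 with this $a$. By (18), every good seed has

$$
|x_0|\le Pe^{-2(1-\theta)\Lambda(T-b)}.
$$

The essential supremum of the density is therefore at least a positive constant times $e^{2(1-\theta)\Lambda(T-b)}$. Choose $\theta$ and $b$ so that $2(1-\theta)(T-b)>(2-\beta)T$. Since $\log\kappa\sim\Lambda T$, this exceeds $\kappa^{2-\beta}$ for all large $\Lambda$. ∎
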